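# Relearning in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd showed that the time needed to load a shallow network is governed by the tree-width of its support cone interaction graph. We ask how much of such a network must be *rewritten* when items arrive one at a time and none may be forgotten.

For networks with $n$ nodes, bounded support cones and tree-width $w\ge\log n$, the best randomized learner changes $\Theta(nw\log^2(4n/w))$ node functions in the worst case. This formula fails when $w=o(\log n)$. For planar interaction graphs the answer is $\Theta(n^{3/2})$. Deterministic learners can be forced to make $\Theta(n^2)$ changes already at logarithmic tree-width. All the lower bounds are unconditional.

## 1 Introduction

Loading is the problem of choosing functions for the nodes of a given network so that it performs a given set of stimulus/response pairs. Judd [Jud88] proved the problem NP-complete. He also showed that it can be solved in polynomial time for shallow networks whose Support Cone Interaction (SCI) graph has tree-width $O(\log n)$.

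His formulation supplies the whole task at once, although, as he notes, networks are usually trained on-line. On-line training has a cost of its own. Earlier items may have tied many nodes together, so that one new item forces all of them to change, and this may happen repeatedly. Computing power does not remove the difficulty, because the learner does not know which items are coming.

We determine this cost in terms of the SCI graph. The main result is a pair of matching bounds for every tree-width from $\log n$ to $n$. At the edge of Judd's tractable range, a randomized learner changes the average node $\Theta(\log^3 n)$ times, and all three logarithms are necessary. Every deterministic learner can be made to change the average node $\Theta(n)$ times. This includes the learner that always makes the smallest possible correction.

## 2 Relationship to Earlier Work

Judd's theory measures the time needed to find a configuration. Mistake bounds [Lit88] measure how often a hypothesis is wrong. We measure the total size of the corrections, which the study of on-line algorithms calls *recourse*; see [BHR19] for the case of bipartite matching. We know of no published bounds on recourse for loading.

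Our upper bounds use exponential weights on a hierarchy of separators. Combining on-line strategies hierarchically, and coupling successive exponential-weight distributions, are established techniques [BBBT97, BB00]. The closest work is by Gima, Kumabe and Yoshida [GKY25], who use softmax choices on a balanced tree-decomposition to make approximation algorithms insensitive to changes of weights. Their feasible set is fixed and their bound applies to each perturbation. Our feasible set shrinks, and a single item can force $\Omega(n)$ changes, so the bound must be amortized.

The main work is in the lower bound. It borrows two ideas from Bubeck, Coester and Rabani's refutation of the randomized $k$-server conjecture [BCR23]. One is to attack two alternatives at random and then keep the less used one, which turns a cost $C$ into $C+\Omega(\sqrt C)$. The other is to strengthen the induction with an escape price. Their requests lead the player along a path in a specially built metric space. Our adversary can only add constraints, must leave a solution, and must work in Hamming distance at small tree-width. We give a recursion that meets these conditions, and then use an error-correcting code to multiply its cost by $w$.

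## 3 A Formalization of On-Line Loading

### 3.1 The Learning Protocol

An *item* is a binary stimulus paired with a response over $\{0,1,*\}$, where $*$ leaves an output unspecified. The learner knows the architecture and chooses an initial configuration. After each item it must hold a configuration that performs all the items seen so far. Its time and memory are unrestricted.

The sequence of items is *performable*, meaning that some configuration performs all of it. The sequence may depend on the learner's program, but it is fixed before the learner tosses any coins.

### 3.2 Network Architecture

An *architecture* is a directed acyclic graph of input posts and nodes, with some nodes designated as outputs. The *support cone* of an output consists of that node and all nodes with a path to it. The *SCI graph* has one vertex for each cone, and two cones are adjacent when they share a node.

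Fix a sufficiently large constant $c$. An architecture has *bounded cones* if each cone has at most $c$ nodes, each of fan-in at most $c$.

### 3.3 Node Functions

A *configuration* gives each node a Boolean function from a set $\mathcal F$. The upper bounds below hold for every $\mathcal F$. The lower bounds hold whenever $\mathcal F$ contains two-input AND and OR. As in Judd's first theorem, the hard tasks can be performed with these two functions, and remain hard if the learner may use all Boolean functions.

### 3.4 The Computational Problem

A *revision* is a change of function at one node between consecutive configurations.

**Instance:** An architecture, followed on-line by a performable sequence of items.

**Goal:** Follow the protocol with as few revisions in total as possible.

The *randomized cost* of an architecture is the infimum, over randomized learners, of the expected number of revisions on a worst sequence. The *deterministic cost* is defined likewise.

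## 4 Complexity Results

**Definition** A *tree-decomposition* of a graph is a tree of vertex sets, called bags. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *tree-width* is one less than the least possible size of a largest bag.

**Definition** $\mathrm{Rand}(n,w)$ and $\mathrm{Det}(n,w)$ are the greatest randomized and deterministic costs of an architecture with bounded cones, at most $n$ nodes, and an SCI graph of tree-width at most $w$.

Throughout, $w_0\le w\le n$ for an absolute constant $w_0$. We write $\log$ for $\log_2$ and put $L=\log(4n/w)$.

**Theorem 1** *If $w\ge\log n$, then*
$$\mathrm{Rand}(n,w)=\Theta(nwL^2).$$
*The upper bound holds for every $w$. Given a tree-decomposition of width $w$, it is attained with $2^{O(w)}n^{O(1)}$ real operations, including* exp *and* ln, *per item.*

The hypothesis $w\ge \log n$ cannot be weakened by more than a constant factor.

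**Theorem 2** *If $w\le\log n$, then*
$$\Omega(nw^2\log n)\le \mathrm{Rand}(n,w)\le O\!\left(nw\log^{3/2}n\,\sqrt{w+\log\log n}\right).$$
*In particular, $\mathrm{Rand}(n,w)=o(nwL^2)$ when $w=o(\log n)$.*

**Definition** A *least-change* learner answers each item with as few revisions as possible. This is a discrete form of Widrow's principle of minimal disturbance [WL90].

**Theorem 3** *There are constants $\alpha,\beta>0$ such that*
$$\Omega\big(\min\{n^2,\,2^{\alpha w}n\log n\}\big)\le\mathrm{Det}(n,w)\le O\big(\min\{n^2,\,2^{\beta w}n\log n\}\big).$$
*Every least-change learner meets the upper bound.*

For fixed $w$, both costs are therefore $\Theta(n\log n)$. When $w$ is a large constant times $\log n$, they are $\Theta(n\log^3n)$ and $\Theta(n^2)$.

On the grids for which Judd proved NP-completeness, the logarithms disappear.

**Theorem 4** *The greatest randomized cost of an architecture with bounded cones, at most $n$ nodes and a planar SCI graph is $\Theta(n^{3/2})$. The lower bound holds when the SCI graph is a rectangular grid.*

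If cones may have logarithmic size, which still allows them to be searched in polynomial time, we can treat each graph individually.

**Definition** For a nonempty vertex set $U$ of a graph $G$, let $\mathrm{sep}(U)$ be the least number of vertices whose removal from $G[U]$ leaves no component larger than $|U|/2$. Let $\Lambda(G)$ be the maximum of $\sum_U|U|\,\mathrm{sep}(U)$ over families of disjoint sets $U$.

**Theorem 5** *Fix $D$ and a sufficiently large constant $c_D$. Let $G$ have $N\ge2$ vertices and maximum degree at most $D$. Among architectures of fan-in at most 2 with SCI graph $G$ and cones of at most $c_D\log N$ nodes, the greatest randomized cost lies between $\Omega(\Lambda(G))$ and $O(\Lambda(G)\log^4N)$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5 Conclusions

The graph that Judd introduced to explain running time also determines how much a network must relearn. Running time appears to grow exponentially with tree-width, and the worst-case cost for deterministic learners provably does, until it reaches $n^2$. Randomization makes the dependence nearly linear.

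One range is not settled. For unbounded $w=o(\log n)$ the two bounds of Theorem 2 differ, and we conjecture that the lower one is correct.

## Appendix A: Upper Bounds

### A.1 Hierarchies

Let $G$ be the SCI graph. A *state* of a vertex is a configuration of its cone, and $q$ bounds the number of states of a vertex. For bounded cones, $q$ is a constant. A state is *admissible* if it gives the required output on all items so far. The learner must choose admissible states so that adjacent cones agree on shared nodes. Nodes outside all cones need never change.

Assign each remaining node to one cone containing it, and each output to its own cone. Let $\omega(U)$ be the number of nodes assigned to cones in $U$. Then $|U|\le\omega(U)\le n$. Passing between two configurations whose states differ only within $U$ takes at most $\omega(U)$ revisions.

A *hierarchy* is a finite rooted tree of vertex sets called *pieces*. The root, at level 0, is the whole vertex set. Each piece $U$ has a separator $X_U\subseteq U$, and its children are the components of $G[U\setminus X_U]$. Write $N(U)$ for the neighbours of $U$ outside $U$. A child $C$ satisfies $N(C)\subseteq N(U)\cup X_U$.

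An *entry* $(U,a,b)$ consists of a piece, an assignment $a$ of states to $N(U)$, called its *boundary*, and an assignment $b$ to $X_U$. The entry is *live* if $b$ extends to admissible states on $U$ that agree with each other and with $a$. Otherwise it is *dead*. A boundary is live if it has a live entry.

Thus an entry is live exactly when $b$ is admissible, agrees internally and with $a$, and induces together with $a$ a live boundary at each child. Dead entries stay dead, and the empty boundary of the root is always live.

The following balancing argument is standard; compare [BH98].

**Lemma 1** *If $G$ has tree-width at most $w$, it has a hierarchy of at most $L$ levels with $|X_U|\le2(w+1)$ and $|N(U)|\le4(w+1)$ for every piece.*

*Proof.* For any nonnegative vertex weights, some bag has the property that each component left by its removal has at most half the total weight. If $|U|\le w$, take $X_U=U$. Otherwise choose such a bag $Y$ for unit weights on $N(U)$, and another bag $Y'$ for the weights $\omega$ on $U$. Put $X_U=(Y\cup Y')\cap U$.

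A child $C$ has $\omega(C)\le\omega(U)/2$, which bounds the number of levels. Each neighbour of $C$ outside $Y\cup Y'$ belongs to $N(U)$ and to the component of $G-Y$ containing $C$. Hence $|N(C)|\le2(w+1)+|N(U)|/2$, and induction finishes the proof. □

### A.2 The Randomized Learner

**Lemma 2** *Suppose that at each level $i$ of a hierarchy, $\sum_U\omega(U)|X_U|\le A_i$, where $A_i>0$. Then the randomized cost is at most $\big(\sum_i\sqrt{A_i}\big)^2\ln q$.*

*Proof.* Choose numbers $\tau_i>0$ and put $T_U=\tau_i\,\omega(U)$ for $U$ at level $i$. Working upward, define the score of each live entry and the value of each live boundary by
$$\sigma_U(a,b)=\sum_{C\text{ child of }U}V_C\big((a,b)|_{N(C)}\big),\qquad V_U(a)=T_U\ln\sum_{b\text{ live}}e^{\sigma_U(a,b)/T_U}.$$
Scores and values never increase as items arrive. By induction they lie between $0$ and $\sum_WT_W|X_W|\ln q$, where $W$ ranges over $U$ and its descendants.

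Draw a configuration from the root down, choosing $b$ at $(U,a)$ with probability
$$p(b)=e^{(\sigma_U(a,b)-V_U(a))/T_U}.$$
The learner keeps its configuration distributed in this way. When an item changes $p$ to $p'$, it updates from the root as follows. At a piece whose boundary is unchanged and still live, it replaces $b\sim p$ by $b'\sim p'$ using a maximal coupling. If $b'=b$, it updates the children independently. Otherwise it draws the rest of the piece afresh. By induction this produces the new distribution.

Let $\Delta$ be the fall in $V_U(a)$. For each $b$ that remains live, let $\Delta_b\ge0$ be the fall in its score. Then
$$p'(b)/p(b)=e^{(\Delta-\Delta_b)/T_U}.$$
This has two consequences. First, $p\ge e^{-\Delta/T_U}p'$, so $\Pr[b'\ne b]\le\Delta/T_U$. Second,
$$\sum_bp'(b)\Delta_b=\Delta-T_U\,\mathrm{KL}(p'\|p)\le\Delta.$$

We claim that updating a piece at level $i$ has expected cost at most $\Delta\sum_{j\ge i}1/\tau_j$. Redrawing contributes at most $\omega(U)\Delta/T_U=\Delta/\tau_i$. The choice $b$ is held and retained with probability at most $p'(b)$. By induction the children therefore contribute at most $\sum_bp'(b)\Delta_b\sum_{j>i}1/\tau_j$, which proves the claim.

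The falls at the root telescope. The total expected cost is thus at most $(\sum_i1/\tau_i)(\sum_i\tau_iA_i)\ln q$. Take $\tau_i=A_i^{-1/2}$. □

**Theorem 1.** Use Lemma 1 with $A_i=2(w+1)n$. Each piece has at most $Q=q^{6(w+1)}$ entries, which gives the running time.

**Theorem 4.** A vertex-weighted planar graph on $r$ vertices has $O(\sqrt r)$ vertices whose removal leaves components of at most half the total weight [LT79]. Use these as separators. A piece at level $i$ has at most $n/2^i$ vertices, so we may take $A_i=O(n^{3/2}2^{-i/2})$. The sum in Lemma 2 is geometric.

**Theorem 5.** Use the separators that define $\mathrm{sep}(U)$. There are $O(\log N)$ levels, $A_i=O(\Lambda(G)\log N)$, and $\ln q=O(\log N)$.

### A.3 Small Tree-Width

**Theorem 2.** Use the hierarchy of Lemma 1 with all $\tau_i=1$. Scores and values at $U$ are then at most $H\omega(U)$, where $H=2(w+1)L\ln q$.

When an item arrives, remove the newly dead entries from the sums one at a time, starting at the root and proceeding by levels. An entry with a dead boundary is by then unreachable, so its removal has no effect. To remove an entry $e=(U,a,b)$ with a live boundary, subtract $\theta$ from its score and raise $\theta$ from $0$ to $\infty$ in small steps. Apply the update of Lemma 2 internally at each step, and install only the configuration reached after all removals.

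We bound the limiting cost as the steps become small. The final jump to $\infty$ can be made arbitrarily cheap. There are finitely many entries, so a finite schedule exceeds the limiting bound by at most 1.

Let $\mu=\mu(\theta)$ be the probability that the random configuration uses $e$; we may assume $\mu>0$. Along the path from the root to $U$, let $M_j$ be the probability of using $e$ given the choices before level $j$. Differentiating the recursion shows that the value at level $j$ falls at rate $M_j$ and the score at rate $M_{j+1}$. At the piece $W$ on that level, therefore,
$$dp/d\theta=-p\,(M_{j+1}-M_j)/\omega(W).$$
Distributions off the path do not change. So cost accrues at rate at most
$$\tfrac12\sum_j\mathbb E|M_{j+1}-M_j|=\mu\sum_j\mathbb E[t_j\mid e].$$
Here $t_j$ is the total variation distance between the law $p$ of the choice at level $j$ and its law $pM_{j+1}/M_j$ conditioned on $e$.

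By the chain rule, the corresponding KL divergences have total conditional expectation $\ln(1/\mu)$. Pinsker's inequality and Cauchy–Schwarz bound the rate by $\mu\sqrt{L\ln(1/\mu)}$. Put $\lambda=4\ln(QL)$. Separating the cases $\mu\ge e^{-\lambda}$ and $\mu<e^{-\lambda}$, and using $\mu^{1/4}\sqrt{\ln(1/\mu)}\le1$, we get
$$\mu\sqrt{\ln(1/\mu)}\le\sqrt\lambda\,\mu+\frac{\sqrt\mu}{QL}.$$

The root value falls at rate $\mu$, so the integrals of $\mu$ over all removals total at most $Hn$. The boundary of $e$ has a live entry with nonnegative score, so $\mu\le\min\{1,e^{H-\theta/\omega(U)}\}$. Hence $\int_0^\infty\sqrt\mu\,d\theta\le(H+2)\omega(U)$. Over all entries this totals at most $(H+2)QLn$. The whole cost is at most
$$1+n\sqrt L\,\big(H\sqrt\lambda+H+2\big)=O\big(nwL^{3/2}\sqrt{w+\log L}\big).$$

### A.4 The Least-Change Learner

**Theorem 3.** After an item, descend the hierarchy of Lemma 1. On first reaching a piece whose current entry is dead, rewrite that piece and descend no further there. This is possible because its boundary is live. Charge $\omega(U)$ to the entry, which was live before the item.

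This repairs the configuration, so a least-change learner pays no more than these charges. Each entry is charged at most once, for a total of at most $QLn$. Also, the learner moves only when some state becomes inadmissible, which happens at most $qn$ times. This gives the bound $qn^2$.

## Appendix B: Lower Bounds

### B.1 From Constraints to Networks

A *system* is a set of constraints, each on at most eight Boolean variables. Adding trivial constraints if necessary, we assume that every variable occurs in one. The *size* of the system is the number of constraints. Its *width* is the tree-width of the graph joining variables that share a constraint.

A *pin* fixes the value of one variable. A player receives pins on-line, always leaving the system satisfiable. It must maintain a solution, and it pays for each flip of a variable.

**Lemma 3** *Partition the constraints of a system into sets called sites. There is an architecture of fan-in 2 with one cone for each site, of size proportional to the number of constraints there. Two cones meet exactly when their sites share a variable. Pin sequences translate on-line into item sequences performable with AND and OR, so that every learner yields a player making no more flips than the learner makes revisions.*

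*Proof.* For each variable $x$, create two nodes called *rails*, one for $x$ and one for $\bar x$. Each reads two private posts. We intend a rail to be OR if its literal is true and AND otherwise.

For each constraint, list every conjunction and every disjunction $\varphi$ of a nonempty set of its rails. Give each a private selector post $s_\varphi$. The output of a site is produced by a private circuit, wired to compute $\bigvee_\varphi(s_\varphi\wedge\varphi)$ over the formulas of that site.

First present *table items*. For each site, take every assignment of bits to its selectors and of bits $\xi_h$ to its rails $h$. Feed $(\xi_h,\xi_h)$ to each such rail, and zero to all posts not belonging to the site. Require the intended outputs. These do not depend on which rails are AND and which are OR.

A *test* of $\varphi$ feeds $(0,1)$ to every rail, turns on only the selector $s_\varphi$, and specifies only the output of its site. Present tests requiring $x\vee\bar x=1$ and $x\wedge\bar x=0$. Also require the conjunction describing each forbidden tuple of each constraint to be 0. Thereafter, translate a pin into a test requiring the opposite literal to be 0. Any solution of the pinned system gives an AND/OR configuration performing all these items.

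Conversely, take any configuration performing the table items. The table for the formula consisting of one rail $h$ forces $h(0,0)\ne h(1,1)$. So there is a unique bit $\xi_h$ with $h(0,1)=h(\xi_h,\xi_h)$. During a test of $\varphi$, the private circuit receives the same signals as in a table item for $\xi$, and hence outputs $\varphi(\xi)$. If the tests are performed, $\xi$ is therefore a solution. It can change only when the function of a rail changes. □

**Lemma 4** *A system of size $r$ and width $t$ can be simulated as in Lemma 3 with bounded cones, $O(r)$ nodes and SCI tree-width at most $3(t+1)$.*

*Proof.* Duplicating bags, take a tree-decomposition of maximum degree 3 in which each constraint has its own tree node, whose bag contains its variables.

For a variable $x$, take the minimal subtree joining the constraints that use $x$. Mark their nodes and the branch nodes of this subtree. Place a copy of $x$ at each marked node, to be used by any constraint there, and join consecutive copies by equality constraints. The new system has size $O(r)$. Apply Lemma 3 with one constraint per site.

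To decompose the SCI graph, put each original constraint at its own tree node and each equality at all nodes of its path. Constraints sharing a copy meet at that copy's node. Each node receives at most $1+3(t+1)$ constraints. □

We also use Gallager's low-density codes [Gal63]. There is a $\delta>0$ such that, for each power of two $M$, some binary linear code of length $M$ has dimension at least $M/2$ and distance at least $\delta M$. The code is defined by parity checks on at most eight coordinates, with each coordinate in at most four checks. (For small $M$, take the whole space.)

### B.2 A Game on a Binary Tree

In the game $\Gamma_h$, a position assigns a bit to each vertex of the complete binary tree of height $h$. Leaves have height 0. A *ban* forbids one bit string along one downward path from the root. After each ban, the player must occupy a position obeying all bans so far. A move costs $2^j$, where $j$ is the greatest height of a changed bit. Instead of answering a ban, the player may *quit* for a final payment of $2^h$.

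A *drill* is a random process, with finitely many outcomes, that issues *rounds*. Each round has a list of bans and a *credit* in $[0,2^{h-1}]$. The history determines whether another round follows. We require two properties.

(a) In every outcome, some position obeys all the bans.

(b) Given any unfinished history, any position obeying its bans, and any deterministic player starting there, the expected payment in the next round is at least that round's expected credit.

**Lemma 5** *Let $S_0=1$ and $S_{h+1}=S_h+\sqrt{S_h}/20$. Then $\Gamma_h$ has a drill whose credits always total at least $2^{h-1}S_h$.*

*Proof.* For $h=0$, ban a uniformly random bit and give credit $1/2$.

To pass from $h$ to $h+1$, measure costs and credits in units of $2^h$, and write $S=S_h$. For $i\in\{0,1\}$, let *stream $i$* consist of a drill on the left subtree followed by a drill on the right subtree, with root bit $i$ prefixed to every ban. The four drills are independent. Each stream has total credit at least $S$, in rounds of credit at most $1/2$.

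A *block* takes the next rounds of one stream until their credit first reaches $1/2$. Its credit $s$ therefore lies in $[1/2,1)$.

*Claim.* On a block or a single round of stream $i$, a player starting with root bit $i$ pays at least the expected credit, in expectation.

Say that the player *leaves* when it first changes the root bit or quits. Either action costs 2. Until then it induces a player on the subtree being drilled, whose moves cost no more than its own. When it leaves, use one unit to let the induced player quit. The other unit covers the credits of all later rounds in the block. Now apply (b) to each round begun before leaving. Whether a round belongs to the block is known before it begins, so these inequalities may be summed. This proves the claim.

*First phase.* Let $u_0,u_1$ be the credits used from the two streams. Put
$$g=\sqrt S,\qquad\gamma=\frac1{4g+1},\qquad\Phi=\frac{u_0+u_1}2+\gamma\left(\frac{u_0+u_1}2-(u_0-u_1)^2\right).$$
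Continue this phase while $|u_0-u_1|<g$ and $\max(u_0,u_1)\le S-1/2$. Both streams then have a block available. Let $m_0,m_1$ be the conditional expected credits of these blocks.

Choose stream $i$ with probability $m_{1-i}/(m_0+m_1)$ and issue its block as one round. Give that round a credit equal to the increase in $\Phi$, namely
$$s\left[\tfrac12+\gamma\left(\tfrac12-s-2(u_i-u_{1-i})\right)\right].$$
The inner parenthesis has absolute value at most $2g+1/2$. So the credit lies in $[0,1]$, as required for $\Gamma_{h+1}$.

Put $\kappa=m_0m_1/(m_0+m_1)$. By the claim, the player pays at least $\kappa$ in expectation, whichever root bit it holds. Each $u_i$ has expected increase $\kappa$. Thus $u_0-u_1$ has expected change zero, and its square has expected increase $\mathbb E s^2\ge\mathbb Es/2=\kappa$. The expected increase in $\Phi$ is therefore at most $\kappa$, which proves (b) in this phase.

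*Second phase.* Ban the root bit of the more used stream, breaking ties arbitrarily, and give this round credit 0. Then issue the remaining rounds of the other stream with their own credits. The claim gives (b). For (a), take the surviving root bit together with positions obeying the two drills of its stream.

*Total credit.* Let $u_0,u_1$ have their values at the end of the first phase, and put $z=|u_0-u_1|$. Then $z<g+1$, so $\gamma z\le2/5$. The total credit is at least
$$\Phi+S-\min(u_0,u_1)=S+\frac z2-\gamma z^2+\gamma\frac{u_0+u_1}2\ \ge\ S+\frac z{10}+\gamma\frac{u_0+u_1}2.$$
The phase ended with either $z\ge g$ or $u_0+u_1\ge S/2$. Since $\gamma S/4\ge g/20$, both cases give at least $S+g/20$. □

Since $S_h\ge1$, squaring shows that $\sqrt{S_{h+1}}\ge\sqrt{S_h}+1/41$. A player who never quits therefore pays at least
$$2^{h-1}(h+1)^2/41^2\tag{1}$$
in expectation. Fixing the coins shows that this also holds for randomized players.

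### B.3 Multiplying the Cost by the Width

An *$(m,\rho)$-gadget* is a system of size $O(m)$ with $m\ge2$ designated *ballast* variables and two properties:

- Any two solutions differ in at most $m/2$ ballast variables.
- Some random pin sequence forces every player to make at least $\rho m$ ballast flips in expectation.

A *deterministic gadget* need only force this many flips from each deterministic player, with pins that may depend on the player.

**Lemma 6** *For every power of two $k$ and every $d\ge0$, there is an $(m,\rho)$-gadget of width $O(k+d)$ with $m=4k\,8^d$ and $\rho=\Omega(k(d+1)^2)$.*

*Proof.* Draw $k$ complete binary trees of height $d$ side by side. At each height, divide the vertices from left to right into *groups* of $k$. Give each vertex a two-bit *label*, whose first bit is its *game bit*. Require the $2k$ bits of each group to form a Gallager codeword. The dimension is at least $k$, so we can order the coordinates to let the game bits take arbitrary values.

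The *view* of a leaf consists of the $2(d+1)$ label bits on its path to the root. At each leaf add two kinds of variable.

- For each subset of the view, add its parity. These are the ballast variables, and there are $k2^d4^{d+1}=m$ of them.
- For each string of length at most $d+1$, add an indicator that the game bits on the path, read from the root, begin with that string.

Each new variable is constant, or is defined from one view bit and the variable for a smaller subset or shorter string. The system has size $O(m)$. A ban in any of the $k$ trees is imposed by pinning an indicator to 0.

*Width.* The groups form a binary tree, since the children of one group's vertices fill two groups. Give each group a bag containing the labels of its members and all their ancestors. There are $\max(k/2^j,1)$ ancestors $j$ levels up, so the bag holds at most $2k+d$ labels. These bags form a tree-decomposition for the code constraints. The additional variables at a leaf induce a forest, and their other neighbours lie in its view. They can therefore be attached using bags that contain the view and two more variables.

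*Cost.* When a view changes, exactly half of its parities change. This gives the first gadget property. Now suppose a move changes a game bit at height $h$. At least $\delta k$ labels in its group change, and hence at least $\delta k2^h$ views change. The move flips at least $(\delta/2)\,m\,2^{h-d}$ ballast variables.

Run independent drills on the $k$ trees, one after another. The system stays satisfiable, because the code constraints permit all choices of game bits. By (1), each drill forces $\Omega(m(d+1)^2)$ expected ballast flips. □

When the width is small, gadgets can be stacked so that they share their ballast.

**Lemma 7** *Given an $(m,\rho)$-gadget of width $t$ and integers $J,\ell\ge1$, there is a system of size $O(m^J\ell)$ and width at most $t+2$ on which pins force $J\rho m^J\ell$ flips. The same holds for deterministic gadgets and players.*

*Proof.* Arrange copies of the gadget in an $m$-ary tree with $J$ layers. Each copy has an incoming variable $y$, fixed to 0 at the top. For each of its ballast variables $x$, add a variable $x'=x\oplus y$. This is the incoming variable of one child. In the bottom layer it instead heads a chain of $\ell$ equal variables.

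For the width bound, add $y$ to every bag of its copy, and connect the copies and chains through the bags $\{x,y,x'\}$.

Play the copies one at a time, from the bottom layer upward. After playing a copy, pin its original variables to a solution determined by its pins. If a move flips $r\le m/2$ ballast variables of the current copy, it flips either $r$ or $m-r\ge r$ of the variables $x'$. In layer $j$ from the bottom, each such flip changes $m^{j-1}\ell$ chain variables, since all lower copies are pinned. The $m^{J-j}$ copies in that layer thus force $\rho m^J\ell$ flips. □

### B.4 Completing the Proofs

By Lemmas 4 and 7, there is an absolute constant $K\ge1$ such that the gadgets used below give architectures with at most $Km^J\ell$ nodes and SCI tree-width at most $K(k+d)$. Take $w_0\ge4K$.

Given $m\le n/K$, choose $J$ maximal with $m^J\le n/K$, and put $\ell=\lfloor n/(Km^J)\rfloor$. The number of revisions forced is then $\Omega(J\rho n)$, where
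$$J\ge\max\left\{1,\frac{\log(n/K)}{2\log m}\right\}.$$
For each learner, averaging over the random pins gives a fixed sequence with at least this expected cost.

**Theorems 1 and 2.** In Lemma 6, let $k$ be the largest power of two not exceeding $w/(4K)$, and let
$$d=\left\lfloor\min\left\{\frac w{2K},\ \frac13\log\frac nw\right\}\right\rfloor.$$
Then $K(k+d)\le w$, $m\le n/K$, and $\rho=\Omega(w\min\{w,L\}^2)$. If $w\ge\log n$, using $J\ge1$ gives $\Omega(nwL^2)$. If $w\le\log n$, then $L=\Theta(\log n)$ and $\log m=O(w)$. Hence $\rho=\Omega(w^3)$ and $J=\Omega(\log n/w)$, which gives $\Omega(nw^2\log n)$.

**Theorem 3.** Take $k$ free bits, with their $m=2^k$ parities as ballast and with prefix indicators as in Lemma 6. This system has width $O(k)$, so we count $d=0$. Forbid the player's current string $2^k-1$ times in succession. This is a deterministic gadget with $\rho=(2^k-1)/2$.

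Choose $k=\lfloor\min\{w/K,\log(n/K)\}\rfloor$. The resulting bound is $\Omega(2^kn\log n/k)$, which has the stated form with $\alpha=1/(2K)$.

**Theorem 4.** Let $B$ be a $k\times M$ generator matrix of a Gallager code, with $M\ge4$ and $M/2\le k\le M$. Put one constraint at each vertex of a $k\times M$ grid. Each horizontal edge in row $i$ carries a copy of a bit $x_i$. Each vertical edge in column $j$ carries two variables: the partial sum of $\sum_iB_{ij}x_i \bmod 2$ up to that edge, and a copy of the full sum. Each constraint enforces these relations on its at most six incident variables. Lemma 3 gives an architecture with $O(M^2)$ nodes and exactly this grid as its SCI graph.

Pin $x_1,\dots,x_k$ to independent random bits. Each pin forces a change of codeword with probability $1/2$. Such a change flips at least $\delta M(k-1)$ variables. The total is $\Omega(M^3)$, and we may take $M=\Theta(\sqrt n)$.

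**Theorem 5.** It suffices to force $\Omega(|U|s)$ flips within each set $U$ of a disjoint family, where $s=\mathrm{sep}(U)$.

Start with $U'=U$. While $|U'|>|U|/2$, remove any set $A\subseteq U'$ with $|A|\le|U'|/2$ that has fewer than $s|A|/|U|$ edges to the rest of $U'$. The process stops with $|U'|>|U|/2$. Otherwise, one endpoint from each cut edge would give a separator of size less than $s$. So $G[U']$ is connected and has edge expansion at least $s/|U|$.

Put $t=\lceil|U|/(2s)\rceil$. From a rooted spanning tree of $G[U']$, repeatedly cut off a minimal rooted subtree with at least $t$ vertices. This produces $\Omega(s)$ disjoint connected *clusters*, each with between $t$ and $(D+1)t$ vertices. Keep $M=\Omega(s)$ of them, with $M$ a power of two, and choose a representative in each.

A cut of $U'$ with at least $r$ representatives on each side has at least $r/4$ edges. Indeed, either it splits at least $r/2$ clusters, or each side contains at least $r/2$ whole clusters and the expansion bound applies.

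Assign the coordinates of a Gallager code to the representatives, and place each check at one of its coordinates. Each representative must communicate with a bounded number of others. Every cut therefore has at least a constant times as many edges as communicating pairs that it separates. Under this condition, the flow–cut theorem [LLR95] and randomized rounding [RT87] give paths joining all the pairs that use each edge $O(\log N)$ times.

Carry the code bits along these paths by equality constraints, and copy each bit to every vertex of its cluster. Add a dummy variable on every edge and at every vertex of $G$. With the vertices as sites, Lemma 3 gives SCI graph exactly $G$ and cones of size $O(\log N)$. Now pin at least $M/2$ independent coordinates to random values. The expected number of flips is at least $(M/4)\,\delta Mt=\Omega(|U|s)$. □
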